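# KAT from Moving Averages: A Short Proof of the Approximation Theorem for Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximation theorem for Kolmogorov–Arnold Networks (KANs) says that replacing $C^{k+1}$ activation functions by degree-$k$ splines on $G$ intervals costs $O(G^{-k-1+m})$ in the $C^m$ norm, for all $0\le m\le k$ at once. The original proof imports the univariate case from spline theory and then telescopes over layers, leaving a composition estimate to the reader. We give a complete proof in two short steps, using only elementary calculus. On an edge, we fit the crudest possible spline and refit its residual $k$ times. On the network, we treat each derivative as a formula in the activation functions, and one triangle inequality controls every such formula. No approximation theorem is cited, and the endpoint $m=k$, where spline derivatives jump, is covered at every point.

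## 1 Introduction

Kolmogorov–Arnold Networks, introduced by Liu et al. [1], compute with sums and learnable univariate splines. Their main theoretical guarantee is Theorem 2.1 of [1], called KAT there. If a function is represented by a network with smooth activations, then a spline network of the same shape approximates it, together with its derivatives, at the univariate rate.

How much mathematics does this guarantee need? The argument in [1] rests on two facts. The first is the optimal-order approximation of a univariate function and its derivatives by splines, which is quoted from [2]. The second is that a small $C^m$ error stays small after it passes through the remaining spline layers. This is asserted without proof, and it is delicate at $m=k$, because a spline of degree $k$ has no derivative to spare.

We prove the first fact in a few lines and avoid the second. A uniform spline is a repeated moving average of a step function, and averaging over a window of length $O(h)$ changes a Lipschitz function by $O(h)$. Applied to $k+1$ successive residuals, this observation yields $O(h^{k+1})$. We then differentiate the network *before* comparing it with its spline version, so that only values of formulas have to be compared. The ingredients are classical. Our contribution is to arrange them so that the whole theorem follows without spline approximation theory or composition estimates in $C^m$.

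Section 2 states and proves the theorem. Section 3 illustrates the proof and compares it with the existing one. Section 4 credits related works, and Section 5 discusses scope and limitations.

## 2 KANs and their approximation theorem

### 2.1 KAN architecture

A KAN of shape $[n_0,\dots,n_L]$, with $n_0=n$, starts from the input $x_{0,i}=x_i$ and computes

$$
x_{l+1,j}=\sum_{i=1}^{n_l}\phi_{l,j,i}(x_{l,i}),\qquad 0\le l<L .
$$

We write $\mathbf\Phi_l$ for the map from layer $l$ to layer $l+1$. The indices of the activations play no role below, so $\phi$ denotes any one of them. Vector outputs are treated one component at a time.

### 2.2 B-splines as moving averages

As in [1], a spline of *order* $k$ has polynomial pieces of *degree* at most $k$. Divide an interval $[a,b]$ into $G$ parts of length $h$, and put $t_i=a+ih$ for $i\in\mathbb Z$. Define averaging, sampling and differencing by

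$$
Ag(t)=\frac1h\int_{t-h}^{t}g,\qquad
Pg=\sum_i g(t_i)\,\mathbf 1_{[t_i,t_{i+1})},\qquad
\Delta g(t)=\frac{g(t)-g(t-h)}{h}.
$$

The uniform B-splines are, by their standard definition [3],

$$
B_i=A^k\,\mathbf 1_{[t_i,t_{i+1})}.
$$

A *spline* is a linear combination of the $B_i$. Since $B_i$ is supported in $[t_i,t_{i+k+1}]$, only $B_{-k},\dots,B_{G-1}$ contribute on $(a,b)$. These are the $G+k$ basis functions of [1].

Let $D$ denote the right derivative. The fundamental theorem of calculus gives $DA=\Delta$ on continuous functions and on right-continuous step functions. It also gives $AD=\Delta$ on continuous, piecewise $C^1$ functions. Finally, $\Delta$ commutes with $A$ and $P$, because the shift by $h$ does.

**The norm.** We write $\|\cdot\|$ for the supremum norm on $\mathbb R$, and

$$
\|g\|_{C^m}=\max_{|\beta|\le m}\ \sup_{\mathbf x\in[0,1]^n}|\partial^\beta g(\mathbf x)|.
$$

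For $k\ge1$ a spline is $C^{k-1}$ and its $k$-th derivative is a step function, so the case $|\beta|=k$ needs a convention. We take the $k$-th differentiation to be one-sided and include both sides, at every point, in the supremum. A bound in this sense also bounds the ordinary derivative wherever it exists, and hence the $W^{k,\infty}$ norm.

### 2.3 KAN's approximation rate

**Theorem 2.1 (KAT [1]).** *Let $f=\mathbf\Phi_{L-1}\circ\cdots\circ\mathbf\Phi_0$ on $[0,1]^n$, with every activation $\phi$ of class $C^{k+1}$. There is a constant $C$, depending only on $k$ and this representation, with the following property. For every $G\ge1$, each $\phi$ can be replaced by an order-$k$ spline $\phi^G$ on $G$ intervals so that the resulting network $f^G=\mathbf\Phi^G_{L-1}\circ\cdots\circ\mathbf\Phi^G_0$ satisfies*

$$
\|f-f^G\|_{C^m}\le C\,G^{-k-1+m}\qquad\text{for all }0\le m\le k .
$$

*Proof.* Each $\phi$ is evaluated only on a compact interval. Multiplying by a smooth cutoff, we may assume that $\phi\in C^{k+1}(\mathbb R)$ has compact support. (If $\phi$ is given only on that interval, first continue it by its Taylor polynomials at the endpoints.) On every edge we use the grid on $[-R,R]$, where

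$$
R=2+2^{k+2}\sum_{\text{edges}}\|\phi\|,\qquad h=2R/G .
$$

**Step 1: One edge.** Let $Qg=A^kPg=\sum_i g(t_i)B_i$, and let $E=I-Q$ be the residual operator. Define the spline

$$
\phi^G=Q(I+E+\cdots+E^k)\phi=\phi-E^{k+1}\phi. \tag{2.1}
$$

Let $g$ be any residual $E^j\phi$, so that $g$ is $\phi$ minus a spline. For $0\le r\le k$, the identities of Section 2.2 give

$$
D^rQg=A^{k-r}P\Delta^r g=A^{k-r}PA^r\,(D^rg).
$$

Each of the $k+1$ factors in $A^{k-r}PA^r$ replaces the value at $t$ by a weighted mean of values in $[t-h,t]$. So $D^rQg(t)$ is a weighted mean of $D^rg$ over $[t-(k+1)h,\,t]$. Subtracting it from $D^rg(t)$ gives

$$
\|D^rEg\|\le 2\|D^rg\|,\qquad \|D^rEg\|\le (k+1)h\,\|D^{r+1}g\|. \tag{2.2}
$$

The second bound requires $D^rg$ to have no jumps, which holds if $r<k$ or $g=\phi$. Apply the first bound $r$ times and then the second bound $k+1-r$ times. The second is used at order $k$ only in its last application, where $g=\phi$. We obtain

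$$
\|D^r(\phi-\phi^G)\|\le 2^r\|D^rE^{k+1-r}\phi\|\le 2^r\big((k+1)h\big)^{k+1-r}\|\phi^{(k+1)}\|. \tag{2.3}
$$

Taking limits from the left shows that (2.3) covers both one-sided values of $(\phi^G)^{(k)}$.

The first bound in (2.2) also gives $\|\phi^G\|\le(1+2^{k+1})\|\phi\|$. Hence every node of the spline network stays in $(-R,R)$, and each edge uses only its $G$ intervals.

**Step 2: The network.** Fix $m\le k$. A *formula* is an expression built from constants and $x_1,\dots,x_n$ by sums, products, and substitution into functions $\phi^{(r)}$ with $r\le m$. For a formula $u$, let $u^G$ be the same expression with $\phi^G$ in place of each $\phi$. Each occurrence of $(\phi^G)^{(k)}$ may take either one-sided value. We claim that

$$
u^G=u+O(h^{k+1-m})\quad\text{uniformly on }[0,1]^n, \tag{2.4}
$$

with a constant independent of $G$.

We use induction on the formula. Constants and coordinates have no error. Sums and products preserve (2.4), because formulas are bounded on the cube and $h\le 2R$. Substitution preserves it by (2.3) and

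$$
\big|(\phi^G)^{(r)}(u^G)-\phi^{(r)}(u)\big|\le\|D^r(\phi^G-\phi)\|+\|\phi^{(r+1)}\|\,|u^G-u|. \tag{2.5}
$$

This proves the claim.

Now let $|\beta|\le m$. The sum, product and chain rules express $\partial^\beta f$ as a formula $u$, since each differentiation raises the largest $r$ by at most one. The same rules express $\partial^\beta f^G$ as $u^G$. This includes a one-sided $k$-th differentiation: the chain rule then takes the outer derivative on the side toward which its argument moves, and either side will do if the inner derivative is zero. Thus (2.4), with $h=2R/G$, is the required bound. $\qquad\blacksquare$

## 3 The proof is simpler

### 3.1 A toy example

**One edge.** For $k=1$, the function $B_i$ is the hat with peak at $t_{i+1}$. The first fit $Q\phi$ therefore lags by one grid step and has error $O(h)$. Refitting the residual gives

$$
\phi^G=\sum_i\big(2\phi(t_i)-\phi(t_{i-1})\big)B_i,
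$$

which cancels the lag and has error $O(h^2)$.

**Two edges.** For $f(x)=\phi(\psi(x))$ and cubic splines, consider

$$
f''=\phi''(\psi)\,\psi'\,\psi'+\phi'(\psi)\,\psi''.
$$

By (2.3) and (2.5), passing to splines moves $\psi$ by $O(h^4)$. It moves $\psi'$ and $\phi'(\psi)$ by $O(h^3)$, and it moves $\psi''$ and $\phi''(\psi)$ by $O(h^2)$. Hence $f''$ moves by $O(h^2)$. Step 2 is this calculation in general, and it never needs the formula written out.

### 3.2 Comparison with the telescoping proof

The text in [1] is brief because it cites the univariate estimate and asserts the composition estimate. If the same citation is allowed, our argument reduces essentially to Step 2. The table compares what the two arguments need when written in full.

| Task | Route of [1], completed | This proof |
|---|---|---|
| Construct a spline | A quasi-interpolant that reproduces polynomials [2, 4] | The geometric sum (2.1) |
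| Bound its error | Bounds on coefficient functionals and B-spline derivatives, plus Taylor expansion | The averaging bounds (2.2) |
| Pass to the network | Hybrid networks, bounds on their derivatives uniform in $G$, and a $C^m$ composition estimate | The triangle inequality (2.5) |
| Reach $m=k$ | An additional estimate for the jumps of the outer layers | The same inequality (2.5) |

**The univariate part.** Shape $[1,1]$ is a special case of the theorem, so every self-contained proof must establish the rate in (2.3). Step 1 does so without polynomial reproduction, interpolation, dual functionals or a Taylor remainder.

**The network part.** The residues in [1] apply the *spline* layers $\mathbf\Phi^G_{L-1}\circ\cdots\circ\mathbf\Phi^G_{l+1}$ to two inner functions that are close in $C^m$. At $m=k$, closeness of the inner functions is not enough. For $k\ge1$, take

$$
s(t)=\max(t,0)^k,\qquad v(x)=x-\tfrac12,\qquad w=v+\varepsilon,\qquad 0<\varepsilon<\tfrac12 .
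$$

Then $\|v-w\|_{C^k}=\varepsilon$, while $\|s\circ v-s\circ w\|_{C^k}\ge k!$. The residue bounds of [1] are nevertheless true, but justifying them requires using that the particular approximating splines have small jumps.

Inequality (2.5) avoids this issue. It compares $\phi^G$ with $\phi$ at a single point, and then moves that point only inside the smooth function $\phi^{(r)}$.

## 4 Related works

**Approximation by KANs.** Theorem 2.1, and the plan of approximating each edge separately, are due to Liu et al. [1]. The theorem is restated in [5] and presented with a proof in the survey [6]. The comparison in Section 3 is with the text of [1]. Rates for Sobolev and Besov targets, which concern a different hypothesis, appear in [5, 7].

**Univariate splines.** The rate in (2.3) is classical [2, 4]. The operator $Q$ is Schoenberg's [3], up to a shift. Differentiating it by differencing its coefficients is standard, and [8] does this for its iterates. Closest in spirit to Step 1 is de Boor's derivation of higher-order rates from a first-order estimate [9]. Another route replaces the truncated-power kernel in Taylor's formula by combinations of grid translates; see Birkhoff [10] and DeVore and Ron [11, Example 1]. These routes also handle nonuniform knots.

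**Refitting residuals.** The construction $I-(I-Q)^{k+1}$ is not new. It is known as an iterated Boolean sum, studied for Bernstein operators by Micchelli [12], and one round of it is Tukey's "twicing" [13]. Chui and Diamond [14] build spline quasi-interpolants from such truncated Neumann series. Here we read all the derivative estimates directly from (2.2).

**Error propagation.** Following errors through a computation is standard numerical analysis [15], and the fact that derivatives of formulas are formulas underlies automatic differentiation [16]. For KANs, the closest argument to Step 2 that we know is Tankman's induction over a computation tree [17], which gives a $C^0$ bound. Higher-order composition estimates for networks are commonly derived from the multivariate Faà di Bruno formula, as in [18, 19]. Step 2 instead applies the $C^0$ argument to the differentiated formula.

## 5 Discussion

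**Mathematical aspects.** The proof uses $\|\phi^{(k+1)}\|$ only as a Lipschitz constant for $\phi^{(k)}$, so a Lipschitz $k$-th derivative suffices. Step 2 makes no use of layers, so it also applies to skip connections and multiplication nodes. As in [1], the constant $C$ depends on the representation and may grow with the dimension. We have not tried to optimize it.

**Algorithmic aspects.** The coefficients in (2.1) are fixed linear combinations of nearby samples of $\phi$, so no linear system is solved. Step 1 relies on equal spacing, which suffices because the theorem lets us choose the splines.

The common interval $[-R,R]$ is only a convenience. Each edge may use any fixed interval whose interior contains the exact range of its input, with $h$ in Step 2 taken as the largest spacing. By (2.4) with $m=0$, the spline network stays inside these intervals for all large $G$. For the finitely many remaining $G$, take zero splines and enlarge $C$.

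**Final takeaway.** KAT follows from two elementary facts: a local mean of a Lipschitz function is close to its value, and a fixed formula changes little when its ingredients do.
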